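# Angular Watermarking: Exact Key Lifetimes and a One-Output Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoding margin that exposes a watermark to the key holder need not expose it to anyone else. We determine how many outputs one secret frame can protect under the angle-sign decoder when the observer has unlimited computation. In latent dimension $p$, with $m$ carrier coordinates and the largest possible margin, the answer is exactly $4p-2m-4$, provided $m^3\log p=o(p)$. Up to that count, an explicit memoryless encoder is asymptotically indistinguishable from Gaussian noise in total variation, and every carrier estimate has vanishing overlap. One further output determines its carrier exactly and makes every encoder with that margin detectable without error. For a small margin $\gamma$ and any $m=o(p)$, the optimal count is $(2\pi+o(1))\,p\log(1/\gamma)/\gamma$, and He's angular encoder attains it. The main tool is a determinant inequality whose constant is one for any number of blocks. Hiding at the maximal margin uses half-normal radii in place of Rayleigh radii. The results concern exact latent observations, and the attacks are not claimed to be efficient.

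**Keywords:** Latent watermarking · Unicity distance · Angular margin · Total variation · All-or-nothing recovery

## 1 Introduction

An angular watermark stores each bit in the sign of the angle between two secret planar projections of a latent vector. He [1, Theorem 3] proves that any uniform decoding margin separates the marked law from the clean law. At the largest margin, the two laws are mutually singular for a single output. The separating event depends on the key, however, and an observer without the key cannot evaluate it. How long can a frame be reused before the margin becomes visible to that observer?

The question has an integer answer at the largest margin. Each output then imposes one quadratic equation per block, so counting the parameters of the key limits the number of outputs that can be hidden. The count does not exclude statistical evidence long before the equations become overdetermined. We show that a suitable encoder supplies asymptotically no such evidence, even when equations and unknowns are equal in number.

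**Threat and observation model.** The key is a Haar-distributed orthonormal frame in $\mathbb R^p$, divided into $b$ blocks of four columns. Its span $U$ has dimension $m=4b\le p$. The observer knows the encoder, sees $n$ exact outputs made with one key, and has unlimited computation. Our encoders use fresh, secret, fair bits. Our detection results allow arbitrary payloads and dependence between outputs. Every statement also holds when only unit directions are observed, as in [1]: normalization cannot help the observer, and our attacks ignore lengths.

**Contributions.** First, we prove a cutoff at $n_*=4p-2m-4$ for the maximal margin (Theorem 1). Between $n_*$ and $n_*+1$ outputs, both the optimal testing advantage and the optimal carrier overlap jump from $o(1)$ to exactly one. The number of blocks may grow as a power of $p$.

Second, we find the sharp leading constant for small margins (Theorem 2). It is independent of the payload length when $m=o(p)$. The memoryless encoder of [1] attains it, so neither memory nor payload coding improves the leading term. Together, the two theorems give the order of the optimal lifetime at every margin.

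**Scope and reading guide.** Section 2 states the cutoff and proves its detection and recovery parts. Section 3 proves hiding. Section 4 treats small margins. Appendix A proves the Jacobian estimate used in Sections 2 and 3.

**Relation to earlier work.** The decoder and the Rayleigh encoders are from [1], whose zero-residual endpoint models the antipodal primitive of LAW [2]. That paper recovers the carrier from $O(p^3\log p)$ outputs at fixed margin and rank. For interior margins, its unrestricted support estimator is consistent once $n/p\to\infty$ [1, Theorem 14]. It gives no hiding guarantee at a positive margin. Our question is a continuous version of Shannon's unicity distance [3], studied for steganographic keys in [4]. Gesny and Giboulot [5] calculate the observations needed for a PCA attack on a secret latent carrier. Our hiding bounds cover all tests.

The closest mathematical precedent is in phase retrieval. For one block, the constraint $u\cdot v=0$ says $|u+v|=|u-v|$, so a consistent key is an ambiguity in the conjugate phase retrieval problem of Evans and Lai [6]. Li [7] resolves Vinzant's conjecture that $4p-5$ complex Gaussian measurements fail to be injective with probability tending to one. He compares an approximately planted law with a Gaussian reference in $L^2$, then obtains an exact ambiguity by an implicit-function argument. We use the same division into an approximate and an exact step. Our conclusion concerns the whole law of the exactly planted data, with a growing number of coupled equations per observation. Existence of solutions for clean data is one consequence. Subag [8] proves related concentration results for zero sets of Gaussian polynomial systems.

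Conditional second moments and all-or-nothing transitions are established ideas [9,10]. We remove noise by the integration by parts of Malliavin calculus [11], and bound a determinant by Mahler's iteration of Jensen's formula [12]. The small-margin count has the form of the $\varepsilon$-net bounds in [13]. Possible empirical laws of projections of a Gaussian cloud are studied in [14]. The new ingredients are the many-block determinant inequality and the rigidity of the coupled constraints at the exact dimension count.

## 2 Maximal margin and the dimension count

Write the key as $F=(F_1,\dots,F_b)$, with $F_j\in\mathbb R^{p\times4}$, and put $P_U=FF^T$. For $x=(u,v)\in\mathbb R^2\times\mathbb R^2$, the decoder returns the sign of $\det(u,v)$. The closed cone of points with angular margin at least $\gamma\in(0,\pi/2]$ is

$$\mathcal R_\gamma=\{(u,v):|\det(u,v)|\ge |u||v|\sin\gamma\}.$$

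A frame is *consistent* with $Y=(y_1,\dots,y_n)$ if $F_j^Ty_i\in\mathcal R_\gamma$ for all $i,j$. An *encoder with margin $\gamma$* is any conditional law of $Y$ given $F$ under which $F$ is almost surely consistent.

Let $\mathsf P_n$ be the marginal law of $Y$, and let $\mathsf Q_n$ be the law of $n$ independent $N(0,I_p)$ vectors. An estimator is a measurable rank-$m$ orthogonal projector $\widehat P(Y)$, with overlap $o=\operatorname{tr}(\widehat PP_U)/m$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked matrix norms are operator norms.

### 2.1 An encoder that reaches the count

At the maximal margin the cone is a quadric:

$$\mathcal C=\mathcal R_{\pi/2}=\{x:x^TAx=0\},\qquad A=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix}.$$

For $\omega\in\mathbb R^2$, let $\omega^\perp$ be its rotation by $\pi/2$. Let $B(\omega)$ be the $4\times2$ matrix with columns $(\omega,0)$ and $(0,\omega^\perp)$, and write $B_\theta=B(\cos\theta,\sin\theta)$.

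The *half-normal encoder* draws every block independently as

$$X_{ij}=\sqrt2\,B_{\theta_{ij}}\xi_{ij},\qquad \theta_{ij}\sim\operatorname{Unif}[0,2\pi),\quad \xi_{ij}\sim N(0,I_2).\tag{1}$$

Put $X_i=(X_{i1},\dots,X_{ib})$ and $z_i=(X_i,g_i)$, with independent $g_i\sim N(0,I_{p-m})$. The output is $y_i=Oz_i$, where $O$ is Haar orthogonal and its first $m$ columns form $F$.

The payload bit is the sign of the product of the two coordinates of $\xi_{ij}$. It is fair, and $\mathbb EX_iX_i^T=I_m$. This is the $a=0$ law of [1] with one change: its Rayleigh radii are replaced by $|N(0,2)|$ radii. We call the unchanged law the *Rayleigh encoder*.

**Theorem 1 (One-output cutoff).** *Let $\gamma=\pi/2$, $n_*=4p-2m-4$ and $\zeta=m^3\log p/p$.*

*(a) If $n\le n_*$, the half-normal encoder satisfies, for every estimator,*

$$\operatorname{TV}(\mathsf P_n,\mathsf Q_n)\le C\sqrt\zeta,\qquad \mathbb E\,o\le C\sqrt\zeta.$$

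*(b) If $n>n_*$, clean data almost surely admit no consistent frame. Hence $\operatorname{TV}(\mathsf P_n,\mathsf Q_n)=1$ for every encoder with margin $\pi/2$.*

*(c) If $n>n_*$, then under either the half-normal or the Rayleigh encoder, almost surely every consistent frame spans $U$.*

Parts (b) and (c) hold in every dimension. For example, 925 outputs determine the carrier at $p=240$, $m=16$. Part (a) also implies that $n_*$ clean outputs admit a consistent frame with probability at least $1-C\sqrt\zeta$. When $\zeta$ is small, exhibiting such a frame after seeing the outputs is therefore no evidence that they were marked.

### 2.2 What one further output reveals

Regard $Y\in\mathbb R^{np}$ as a smooth function of $(O,\theta,\xi,g)$. Let $D_a$ range over the partial derivatives in $\theta,\xi,g$ and the derivatives at $t=0$ along

$$O\longmapsto O\exp\bigl(t(e_ke_l^T-e_le_k^T)\bigr),\qquad k<l.$$

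Let $T$ be the matrix with columns $D_aY$. Appendix A proves the following estimate.

**Proposition 1 (Conditioning at the count).** *For the half-normal encoder and $n=n_*$, the matrix $T$ almost surely has full row rank. For every $t>0$,*

$$\Pr\{\|(TT^T)^{-1}\|>e^t\}\le \frac{Cm^2\log p}{t}+\frac Cp.$$

*Proof of Theorem 1(b) and (c).* Consistency depends only on the matrices $A_j=F_jAF_j^T$. The tuples $(A_1,\dots,A_b)$ form an $O(p)$-orbit with stabilizer $O(2)^{2b}\times O(p-m)$. Its dimension is

$$mp-\frac{m(m+1)}2-2b=bn_*.$$

For each tuple, the set $V=\{y:y^TA_jy=0\text{ for all }j\}$ has dimension $p-b$. Consistent pairs of a tuple and a data set therefore form a semialgebraic set of dimension $np+b(n_*-n)$. For $n>n_*$, its projection to $\mathbb R^{np}$ has measure zero. This proves (b).

At $n=n_*$, the same count shows that Lebesgue-almost every data set admits only finitely many tuples. By Proposition 1, the map defining $Y$ is a submersion almost everywhere, so its law is absolutely continuous. Thus the first $n_*$ marked outputs almost surely leave finitely many candidates $(A_j')$.

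Condition on these outputs and on $O$. The next output is an analytic function of fresh parameters on a connected space, with image $V$. A candidate survives with positive probability only if all its quadratic forms vanish on $V$.

For $x\in V$ and $z\in U^\perp$, the whole line $x+tz$ lies in $V$. Such a candidate therefore has $x^TA_j'z=0$. Since $V$ spans $\mathbb R^p$, we get $A_j'z=0$. Its carrier is contained in $U$, and equal dimensions give equality. The two encoders give mutually absolutely continuous laws of $(F,Y)$, so the conclusion holds for both. ∎

## 3 Hiding up to the dimension count

Two independent keys interact through their overlap matrix $M=F^TF'$. For $p\ge2m$, its Lebesgue density on $\{\|M\|<1\}$ is [15, Chapter 7]

$$\kappa_{p,m}\det(I-M^TM)^{p'/2},\qquad p'=p-2m-1,\tag{2}$$

where

$$\kappa_{p,m}=\pi^{-m^2/2}\prod_{j=0}^{m-1}\frac{\Gamma((p-j)/2)}{\Gamma((p-m-j)/2)}\le\left(\frac p{2\pi}\right)^{m^2/2}.$$

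To accommodate $4p$ outputs, we need each to contribute at most $\det(I-M^TM)^{-1/8}$ to the second moment. The next inequality supplies that exponent.

### 3.1 A determinant inequality for any number of blocks

For a positive definite $4k\times4k$ matrix $S$, define

$$J(S)=\mathbb E\det(B^TSB)^{-1/2},\qquad B=B_{\theta_1}\oplus\dots\oplus B_{\theta_k},$$

with independent uniform angles.

**Lemma 1.** *One has $J(S)\le(\det S)^{-1/4}$. If the blocks are split into two nonempty groups, with principal submatrices $S_{11}$ and $S_{22}$, then*

$$J(S)\le(\det S\,\det S_{11}\det S_{22})^{-1/8}.\tag{3}$$

*Proof.* First let $k=1$. The function $h(\omega)=\det(B(\omega)^TSB(\omega))$ is a binary quartic that is positive away from zero. It therefore factors as $q_1q_2$, with positive definite quadratic forms $q_1,q_2$.

Choose a basis $\omega,\omega'$ of determinant one that is orthogonal for both forms. The matrix $[B(\omega),B(\omega')]$ has determinant $\pm1$. Fischer's determinant inequality gives

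$$\det q_1\det q_2=h(\omega)h(\omega')\ge\det S.$$

The average of $1/q$ on the unit circle is $(\det q)^{-1/2}$. By Cauchy–Schwarz,

$$J(S)=\mathbb E(q_1q_2)^{-1/2}\le(\det q_1\det q_2)^{-1/4}\le(\det S)^{-1/4}.$$

Now let $k\ge2$, and assume the first assertion for fewer blocks. Write $B=B_1\oplus B_2$ according to the split, and put

$$S'=S_{22}-S_{21}B_1(B_1^TS_{11}B_1)^{-1}B_1^TS_{12},\qquad S''=S_{11}-S_{12}S_{22}^{-1}S_{21}.$$

Set $a=\det(B_1^TS_{11}B_1)$ and $a''=\det(B_1^TS''B_1)$. The two Schur expansions of the compression of $S$ by $B_1\oplus I$ give $a\det S'=a''\det S_{22}$. Averaging over $B_2$ alone yields

$$\mathbb E_{B_2}\det(B^TSB)^{-1/2}=a^{-1/2}J(S')\le(aa''\det S_{22})^{-1/4}.$$

Cauchy–Schwarz over $B_1$ and the induction hypothesis then give

$$J(S)\le(\det S_{22})^{-1/4}\sqrt{J(S_{11})J(S'')}\le(\det S_{22})^{-1/4}(\det S_{11}\det S'')^{-1/8}.$$

Since $\det S''=\det S/\det S_{22}$, this is (3). Fischer's inequality $\det S\le\det S_{11}\det S_{22}$ completes the induction. ∎

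### 3.2 Hiding under exponentially small noise

Theorem 1(a) is trivial unless $\zeta$ is below a small absolute constant. Assume this for the rest of the section. Put

$$\varepsilon=e^{-p/(100m)},\qquad \rho=(1+\varepsilon^2)^{-1/2},\qquad Y^\varepsilon=\rho(Y+\varepsilon G),$$

where $G\sim\mathsf Q_n$ is independent of the encoder.

**Proposition 2.** *For the half-normal encoder and $n\le4p$, the law of $Y^\varepsilon$ is within $C\sqrt{m^3/p}$ of $\mathsf Q_n$ in total variation. Every estimator based on $Y^\varepsilon$ has $\mathbb E\,o\le C\sqrt{m/p}$.*

*Proof.* It suffices to take $n=4p$.

*The truncated likelihood.* Let $\mathcal E$ be the event $n^{-1}\sum_iX_iX_i^T\preceq1.01I$. Chebyshev's inequality in Frobenius norm gives $\Pr(\mathcal E^c)\le Cm^2/p$.

For $\|N\|<1$, let $K_N(x,x')$ be the density of two standard Gaussian vectors with cross-covariance $N$, relative to an independent pair. The part of the law of $Y^\varepsilon$ arising from $\mathcal E$ has $\mathsf Q_n$-density

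$$\mathcal L(Y)=\mathbb E_{F,X}\Bigl[\mathbf1_{\mathcal E}\prod_iK_{\rho I}(X_i,F^Ty_i)\Bigr].$$

Composing the Gaussian kernels gives $\mathbb E_{\mathsf Q_n}\mathcal L^2=\mathbb EW(M)$, where

$$W(M)=\mathbb E_{X,X'}\Bigl[\mathbf1_{\mathcal E}\mathbf1_{\mathcal E'}\prod_iK_{\rho^2M}(X_i,X_i')\Bigr]$$

and primes denote an independent copy.

*Reduction to singular values.* Let $\sigma_k$ be the singular values of $M$, and put $x_k=\rho^4\sigma_k^2$. In left and right singular coordinates, $K_{\rho^2M}$ is a product of factors

$$(1-x)^{-1/2}\exp\left(-\frac{x(s^2+t^2)-2\sqrt x\,st}{2(1-x)}\right).$$

Multiply the factor for each output by $\exp\{\ell(2.02-s^2-t^2)/4\}$, where $\ell=\ell_k\ge0$ may depend on $x_k$. On $\mathcal E\cap\mathcal E'$, the product of these multipliers over the outputs is at least one. We can then drop the indicators, which makes the outputs independent.

For one output, put $w=(X_i,X_i')$. The quadratic part of the exponent is $-w^T(S-I)w/4$. In singular coordinates, $S$ is the direct sum of the positive definite matrices

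$$\ell I_2+\frac1{1-x}\begin{pmatrix}1+x&-2\sqrt x\\-2\sqrt x&1+x\end{pmatrix}.$$

By (1), Gaussian integration over $\xi$ gives $\mathbb Ee^{-w^T(S-I)w/4}=J(S)$.

Apply (3), with one group for each key. Its three determinants are unchanged by the passage to singular coordinates. We obtain $W(M)\le\prod_k\psi(x_k,\ell_k)^{-p/2}$, where

$$\psi(x,\ell)=(1-x)\,e^{-4.04\ell}\bigl[(1+\ell)^2-(1-\ell)^2x\bigr]\bigl[1+\ell+(1-\ell)x\bigr]^2.$$

For $x\le1/2$, take $\ell=0$. Then

$$\psi(x,0)=(1-x^2)^2\ge(1-x)(1+x/4).$$

For $x>1/2$, take $\ell=1/4$. Then

$$\frac{\psi(x,1/4)}{1-x}=e^{-1.01}\frac{(25-9x)(5+3x)^2}{256}\ge\frac65.$$

Indeed, the middle expression is log-concave and exceeds $1.23$ at both $x=1/2$ and $x=1$. Consequently

$$W(M)\le\prod_k[(1-x_k)(1+x_k/5)]^{-p/2}.\tag{4}$$

If $\|M\|^2\le1/2$, the exact value of $\psi(x,0)$ also gives

$$W(M)\le\exp\{2p\operatorname{tr}[(M^TM)^2]\}.\tag{5}$$

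*Large overlaps.* We have $\sigma_k^2/2\le x_k\le\min(\sigma_k^2,1-\varepsilon^2)$. By convexity,

$$-\log(1-x_k)\le \frac{2x_k\log(1/\varepsilon)}{1-\varepsilon^2},$$

so $(1-x_k)^{-(2m+1)/2}\le e^{px_k/30}$. Also $\log(1+x_k/5)\ge x_k/6$. Therefore (4) implies

$$W(M)\det(I-M^TM)^{p'/2}\le e^{-p\|M\|_F^2/40}.$$

The contractions have volume at most $2^{m^2}$. By (2), the region $\|M\|_F>1/20$ contributes at most $p^{Cm^2}e^{-cp}$ to $\mathbb EW$. This is exponentially small in $p$, because $\zeta$ is small.

*Small overlaps.* The density (2) is at most $(p/p')^{m^2/2}\le2$ times that of a matrix with independent $N(0,1/p')$ entries. Under this Gaussian law, put $r=(\operatorname{tr}[(M^TM)^2])^{1/4}$. Then $\mathbb Er^4\le\mu^4:=3m^3/p'^2$.

The norm $r$ is 1-Lipschitz in Frobenius norm. Gaussian concentration shows that $s=(r-\mu)_+$ satisfies $\Pr(s>a)\le e^{-p'a^2/2}$. In particular, $\mathbb Er^8\le C\mu^8$. On $\|M\|_F\le1/20$,

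$$4pr^4\le32p\mu^4+32ps^4\le1+0.08\,ps^2,$$

so the integral of $e^{4pr^4}$ over this region is bounded. Use (5), the inequality $e^z-1\le ze^z$, and Cauchy–Schwarz. Together with the large-overlap estimate, they give

$$\mathbb EW\le1+Cm^3/p,\qquad \mathbb E[\|M\|_F^2W]\le Cm^2/p.\tag{6}$$

*Testing and estimation.* Since $\mathbb E_{\mathsf Q_n}\mathcal L=\Pr(\mathcal E)$, the first bound gives $\|\mathcal L-1\|_2^2\le Cm^3/p$. The total variation is at most $\Pr(\mathcal E^c)+\|\mathcal L-1\|_2$, as required.

Define $\Pi(Y)$ by inserting $P_U$ into the expectation defining $\mathcal L(Y)$. Because $\operatorname{tr}(P_UP_{U'})=\|M\|_F^2$, the second bound in (6) says $\mathbb E_{\mathsf Q_n}\|\Pi\|_F^2\le Cm^2/p$. Finally, $\|\widehat P\|_F=\sqrt m$, so

$$\mathbb E\,o\le\Pr(\mathcal E^c)+\frac1m\mathbb E_{\mathsf Q_n}\langle\widehat P,\Pi\rangle\le C\sqrt{m/p}.\qquad∎$$

### 3.3 Removing the noise

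Proposition 2 holds beyond $n_*$. The exact count enters when we remove the noise: up to $n_*$, a small change of the data can be absorbed by a small change of the key and the encoder's randomness.

*Proof of Theorem 1(a).* It suffices to take $n=n_*$. Put $\Lambda=e^{c_1p/m}$, with a small absolute constant $c_1$ chosen below. Define

$$H=\operatorname{tr}[(TT^T)^{-1}]+|\xi|^2+|g|^2,\qquad \chi=\chi_0(H/\Lambda).$$

Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set $\chi=0$ where $TT^T$ is singular. Then $\chi$ is smooth and compactly supported. Proposition 1 gives $\Pr(\chi\ne1)\le C\zeta$.

Each $D_a$ satisfies $\mathbb ED_af=\mathbb E[w_af]$. Here $w_a$ is the corresponding coordinate for a Gaussian derivative, and $w_a=0$ for a rotation or angle derivative.

Fix $v\in\mathbb R^{np}$ and put $\alpha=T^T(TT^T)^{-1}v$. Let $\varphi$ be either one or an entry of $P_U$. For bounded smooth $h$, we have $\partial_vh(Y)=\sum_a\alpha_aD_a[h(Y)]$. Integration by parts gives

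$$\mathbb E[\chi\varphi\,\partial_vh(Y)]=\sum_a\mathbb E\bigl[h(Y)(w_a-D_a)(\chi\varphi\alpha_a)\bigr].$$

There are at most $Cp^2$ terms. On $H\le2\Lambda$, all entries of $T$, $D_aT$ and $(TT^T)^{-1}$ are bounded by a fixed power of $p\Lambda$. The derivative formula for a matrix inverse therefore bounds the right side by $(p\Lambda)^C|v|\|h\|_\infty$, with $C$ independent of $c_1$.

Apply this to translates of $h$, integrate along the segment from $0$ to $v$, and average over $v=\varepsilon G$. For sufficiently small $c_1$,

$$\bigl|\mathbb E[\chi\varphi\{h(Y+\varepsilon G)-h(Y)\}]\bigr|\le p^{-3}\|h\|_\infty.\tag{7}$$

This bounds the variation norm of a finite signed measure, so it extends to bounded measurable $h$.

With $\varphi=1$, (7) shows that $Y$ and $Y+\varepsilon G$ are within $C\zeta$ in total variation. By Proposition 2, the latter is within $C\sqrt{m^3/p}$ of $N(0,(1+\varepsilon^2)I_{np})$. That Gaussian law is within $Cp\varepsilon^2$ of $\mathsf Q_n$. This proves the testing bound.

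For estimation, sum (7) over $\varphi=(P_U)_{kl}$ and $h=\widehat P_{kl}$. Since $0\le o\le1$, adding noise changes $\mathbb E\,o$ by at most $1/p+\Pr(\chi\ne1)$. Proposition 2 completes the proof. ∎

## 4 Small margins and the price of key reuse

Put $\beta=2\gamma/\pi$ and $L=\log(1/\gamma)$. The cone $\mathcal R_\gamma$ has Gaussian measure $1-\beta$. He's encoder with $a=1/2-\gamma/\pi$ draws each block independently from the standard Gaussian conditioned on this cone [1, Theorem 3].

**Theorem 2 (Sharp small-margin lifetime).** *For each $\eta\in(0,1)$ there is $\gamma_0>0$ such that the following hold for every fixed $\gamma\le\gamma_0$.*

*(a) If $p-m$ is sufficiently large and $n\le(1-\eta)\,2\pi(p-m)L/\gamma$, He's encoder satisfies*

$$\operatorname{TV}(\mathsf P_n,\mathsf Q_n)\le \frac{CmL}{p-m}.$$

*(b) If $p$ is sufficiently large and $n\ge(1+\eta)\,2\pi pL/\gamma$, every encoder with margin $\gamma$ satisfies $\operatorname{TV}(\mathsf P_n,\mathsf Q_n)\ge1-e^{-cp}$.*

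Throughout the proof, $\gamma$ is small in terms of $\eta$.

### 4.1 Hiding until the key is resolved at scale $\gamma$

Let $f=\mathbf1_{\mathcal R_\gamma}/(1-\beta)$. Define $Z(M)=\mathbb Ef(X)f(X')$, where $X,X'$ are standard Gaussian vectors in $\mathbb R^4$ with cross-covariance $M$. Put $\tau=\gamma^{1-\eta/2}$. The next lemma shows that disagreement in a single direction removes most of the correlation between two keys.

**Lemma 2.** *Always $0\le Z(M)\le(1-\beta)^{-1}$ and $|Z(M)-1|\le2\beta\|M\|^4$. If $\|I-M^TM\|\ge\tau^2$, then also $|Z(M)-1|\le\gamma^{1+\eta/20}$.*

*Proof.* The first assertion follows from $0\le f\le(1-\beta)^{-1}$ and $\mathbb Ef=1$. The function $f_0=f-1$ is even and has $\|f_0\|_2^2\le2\beta$. It is orthogonal to quadratics because the marked law is isotropic [1, Theorem 1]. Its Hermite expansion thus starts in degree four, which proves the second assertion.

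For the third, expand $f_0$ in Hermite polynomials along an eigenbasis of $M^TM$. Let the first eigenvector $w$ have eigenvalue at most $1-\tau^2$. Then

$$\|\mathbb E[f_0(X')\mid X]\|_2^2\le\sum_\alpha\widehat f_0(\alpha)^2(1-\tau^2)^{\alpha_1}\le\frac{\Pr(X\notin\mathcal R_\gamma,\ \widetilde X\notin\mathcal R_\gamma)}{(1-\beta)^2}.\tag{8}$$

Here $\widetilde X=X+hw$ is obtained by resampling the $w$-coordinate with correlation $1-\tau^2$. The increment $h$ is $N(0,2\tau^2)$. Conditional on $X$, it is normal with standard deviation at least $\tau$.

Outside an event of probability $e^{-cL^2}$, we have $|X|,|\widetilde X|\le L$ and $|h|\le\tau L$. Write $\det(u,v)=x^TA'x/2$, with $A'$ symmetric and orthogonal. If both points lie outside $\mathcal R_\gamma$, subtracting their determinants gives

$$|h|\,\bigl|\langle A'w,X\rangle+h\,w^TA'w/2\bigr|\le\gamma L^2.$$

Hence either $|h|\le\tau\gamma^{\eta/4}$ or $|\langle A'w,X\rangle|\le2\gamma^{\eta/4}L^2$. Given $X$, the first alternative has probability at most $C\gamma^{\eta/4}$.

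For the second, condition on the relative angle of $X$. Every unit vector $a$ still satisfies $\Pr(|\langle a,X\rangle|\le t)\le C\sqrt t$. To see this, choose a planar component of $a$ with length at least $1/\sqrt2$. Its inner product with the corresponding uniform direction is below $\sqrt t$ in absolute value with probability at most $C\sqrt t$. Otherwise, an independent Rayleigh radius must lie in an interval of length at most $2\sqrt t$.

The event $X\notin\mathcal R_\gamma$ depends only on the relative angle. The probability in (8) is therefore at most $C\beta L\gamma^{\eta/8}+e^{-cL^2}\le\gamma^{1+\eta/9}$. Cauchy–Schwarz with $\|f_0\|_2^2\le2\beta$ finishes the proof. ∎

*Proof of Theorem 2(a).* First consider one block in dimension $q=p-m+4$, so that $n\beta\le4(1-\eta)qL$. Since $f$ is invariant under scaling, $\mathbb E_Ff(F^Ty)=1$ for every $y\ne0$. Hence $\mathbb EZ=1$, and the chi-square divergence from the clean law is

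$$\mathbb EZ^n-1=\mathbb E[Z^n-1-n(Z-1)].$$

On $\|I-M^TM\|\ge\tau^2$, the geometric mean of the last two bounds in Lemma 2 gives

$$n|Z-1|\le CqL\gamma^{\eta/40}\|M\|^2\le q\|M\|^2/8.$$

There the integrand is at most

$$n^2(Z-1)^2e^{n|Z-1|}\le4(n\beta)^2\|M\|^8e^{q\|M\|^2/8}.$$

By (2), the density of $M$ is at most $Cq^8e^{-(q-9)\|M\|_F^2/2}$. This region contributes at most $C(n\beta)^2q^{-4}\le CL^2/q^2$.

The remaining region has probability at most $Cq^8\tau^{4(q-9)}$. Its contribution is at most

$$Cq^8e^{-4(1-\eta/2)(q-9)L}\bigl(n+e^{4(1-\eta)(1+\beta)qL}\bigr),$$

which is exponentially small in $q$. The one-block total variation is thus at most $CL/q$.

For $b$ blocks, replace the marked blocks by Gaussian blocks one at a time. At step $j$, apply an independent Haar rotation to block $j$ and the $p-m$ bulk coordinates before applying $O$. This does not change the output law. The two successive laws are then images, under one Markov kernel, of the one-block and clean laws in dimension $q$. Data processing and the triangle inequality give the bound $CbL/q$. ∎

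### 4.2 Detection for every encoder

*Proof of Theorem 2(b).* We show that clean data are unlikely to admit even one consistent four-frame. It suffices to take $n=\lceil4(1+\eta)pL/\beta\rceil$. In this proof, $o(1)$ refers to $\gamma\to0$.

Define

$$\mathcal D=\{x:\operatorname{dist}(x,\mathcal R_\gamma)>\gamma(1+|x|)/L\}.$$

Its Gaussian measure is $(1-o(1))\beta$. Indeed, the two radii are independent of the relative angle and lie in $[L^{-1/4},L^{1/4}]$ with probability $1-o(1)$. For such radii, a displacement of size $\gamma(1+|x|)/L$ changes the relative angle by $O(\gamma L^{-1/2})$.

Call a four-frame $F'$ *nearly consistent* if $F'^Ty_i\in\mathcal D$ for at most $\beta n/L$ indices. The binomial lower-tail bound shows that a fixed frame is nearly consistent with clean data with probability at most $e^{-(1-o(1))\beta n}$.

Now fix data with $\max_i|y_i|\le2\sqrt p$ and a consistent four-frame $F$. Draw $F'$ from Haar measure conditioned on $\|F'-F\|_F\le r:=\gamma/L^2$. With $x_i=F^Ty_i$ and $x_i'=F'^Ty_i$,

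$$|x_i'-x_i|\le r|x_i|+|F'^T(I-FF^T)y_i|.$$

The law of $F'$ is invariant under rotations of the complement of $F$. By spherical concentration, the last term exceeds $\gamma/(2L)$ with probability at most $8e^{-cL^2}\le\beta/(2L)$. When it does not, $|x_i'-x_i|\le\gamma(1+|x_i'|)/L$, and so $x_i'\notin\mathcal D$. By Markov's inequality, at least half of the ball around $F$ is nearly consistent.

The four-frames lie in a Euclidean ball of radius two in $\mathbb R^{4p}$, so they have an $r$-net of size at most $(5/r)^{4p}$. By invariance, every $r$-ball of frames has Haar measure at least $(r/5)^{4p}$. Apply Markov's inequality to the measure of the nearly consistent frames:

$$\mathsf Q_n(\text{some four-frame is consistent})\le ne^{-cp}+2(5/r)^{4p}e^{-(1-o(1))\beta n}.$$

The first term accounts for the length restriction. Since $\log(5/r)=(1+o(1))L$, both terms are exponentially small in $p$. Under every encoder with margin $\gamma$, the same event has probability one. ∎

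**Corollary 1 (All margins).** *Fix $m$ and $\gamma\in(0,\pi/2]$, and let $p\to\infty$. Some encoder with margin $\gamma$ and fresh fair bits has vanishing total variation for $n\le cp\log(2/\gamma)/\gamma$. Every encoder with that margin has total variation tending to one for $n\ge Cp\log(2/\gamma)/\gamma$.*

*Proof.* Take $\eta=1/2$ in Theorem 2, which covers $\gamma\le\gamma_0$. For larger $\gamma$, use $\mathcal R_{\pi/2}\subseteq\mathcal R_\gamma\subseteq\mathcal R_{\gamma_0}$, together with Theorem 1(a) and Theorem 2(b). ∎

## 5 Limitations and conclusion

Secrecy of the frame hides even the maximal angular margin for as long as the dimension count permits. Reducing the margin to a small $\gamma$ lengthens the optimal lifetime by a factor asymptotic to $(\pi/2)\log(1/\gamma)/\gamma$.

We have not proved Theorem 1(a) for Rayleigh radii. Half-normal radii make each block Gaussian on a random plane, which is what brings in Lemma 1. For the Rayleigh endpoint, $n_*+1$ is a sufficient count for exact recovery, and earlier statistical detection is not excluded. We also do not determine the leading constant at intermediate margins, or claim that the condition $m^3\log p=o(p)$ is necessary. The absolute constants are not evaluated.

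The attacks search over frames without a running-time bound. The one-output jump also depends on precision: Proposition 2 shows that exponentially small observation noise preserves hiding through $4p$ outputs. Known payloads and image inversion errors lie outside the model.

## A Rigidity and conditioning at the exact count

This appendix proves Proposition 1 and uses none of the other results. We first treat the case with no Gaussian bulk, then reduce the general case to it by a Schur complement. We repeatedly use the fact that a nonzero analytic function of $(\theta,\xi,g)$ vanishes with probability zero.

### A.1 Rigidity without a bulk

**Lemma 3.** *For $2m-4$ independent samples from (1), the $b(2m-4)$ functionals*

$$\Omega\longmapsto\langle AX_{ij},(\Omega X_i)_j\rangle$$

*on skew-symmetric $m\times m$ matrices are almost surely linearly independent.*

*Proof.* Use the coordinates $x^\pm=(u\pm v)/\sqrt2$. Then $A=\operatorname{diag}(I_2,-I_2)$ and $\mathcal C=\{|x^+|=|x^-|\}$. Let $\mathfrak h$ be the space of infinitesimal rotations of the $2b$ coordinate planes. It is annihilated by every functional and has codimension $b(2m-4)$. Thus independence is equivalent to the common kernel being $\mathfrak h$. By analyticity, one configuration with this property suffices.

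For $b=1$, the functional is $2(x^+)^TWx^-$, where $W$ is the off-diagonal $2\times2$ block of $\Omega$. The tensors $x^+\otimes x^-$ span $\mathbb R^4$, so four generic samples suffice.

For $b\ge2$, proceed by induction. Call the first $b-1$ blocks old, with joint index $o$. Divide the samples into $8b-12$ old samples and eight new ones. In each old sample, multiply $X_{ib}$ by $t$ and divide the corresponding functional by $t$. Independence is an open condition, so it suffices to prove it in the limit $t\to0$.

In this limit, the equations for old samples and old blocks force $\Omega_{oo}\in\mathfrak h$, by induction. Modulo $\mathfrak h$, there remain $16b-12$ unknowns, in $\Omega_{bo}$ and $\Omega_{bb}$. The remaining equations are

$$\langle AX_{ij},\Omega_{jb}X_{ib}\rangle=0\qquad(i\text{ new},\ j<b),\tag{9}$$

$$\langle AX_{ib},\Omega_{bo}X_{io}+\Omega_{bb}X_{ib}\rangle=0\qquad(i\text{ new}),\tag{10}$$

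$$\langle AX_{ib},\Omega_{bo}X_{io}\rangle=0\qquad(i\text{ old}).\tag{11}$$

We claim that the $8b$ equations (9)–(10) are generically independent. Suppose a dependence has coefficients $c_{ij}$ on (9) and $d_i$ on (10). Since $\Omega_{bj}=-\Omega_{jb}^T$, for each $j<b$ we have

$$\sum_i c_{ij}AX_{ij}X_{ib}^T=\sum_i d_iX_{ij}X_{ib}^TA.$$

Its diagonal and off-diagonal $2\times2$ blocks give, respectively,

$$\sum_i(c_{ij}-d_i)\,(X_{ij}^+\otimes X_{ib}^+,\ X_{ij}^-\otimes X_{ib}^-)=0,$$

$$\sum_i(c_{ij}+d_i)\,(X_{ij}^+\otimes X_{ib}^-,\ X_{ij}^-\otimes X_{ib}^+)=0.$$

In each line, the possible vectors span $\mathbb R^8$: negating $X_{ij}^-$ separates their two halves. Eight generic vectors of either kind are therefore independent. Hence $c_{ij}=d_i=0$, proving the claim.

The solutions of (9)–(10) form a space of dimension $8b-12$. Each nonzero solution has $\Omega_{bo}\ne0$, by (10) and the case $b=1$. Because $\mathcal C$ spans $\mathbb R^4$, a generic equation (11) fails at any fixed such solution. Each of the $8b-12$ old samples therefore lowers the dimension by one, leaving zero. ∎

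### A.2 A quantitative right inverse

*Proof of Proposition 1.* For a skew-symmetric $p\times p$ matrix $\Omega$, define

$$\Phi(\Omega)_{ij}=\langle AX_{ij},(\Omega z_i)_j\rangle=\langle AX_{ij},\Delta_jg_i+(\Omega_0X_i)_j\rangle.$$

Here $\Omega_0$ is the upper-left $m\times m$ corner, and $\Delta_j\in\mathbb R^{4\times(p-m)}$ links block $j$ to the bulk.

Put $d=b(2m-4)$. By Lemma 3, we can fix $d$ entries above the diagonal of $\Omega_0$, in the original $(u,v)$ coordinates, whose minor is not identically zero. Retain these variables and all entries of the $\Delta_j$. Split the outputs according to $n_*=4(p-m)+(2m-4)$. This gives a square matrix

$$\Phi=\begin{pmatrix}\Phi_{11}&\Phi_{12}\\\Phi_{21}&\Phi_{22}\end{pmatrix},$$

whose first group of columns corresponds to the $\Delta_j$. If $p=m$, only $\Phi_{22}$ is present, and the steps involving the bulk are omitted.

*The large block.* The matrix $\Phi_{11}$ is a direct sum of $b$ square matrices, each with independent rows $AX_{ij}\otimes g_i$. Fix $\Delta$ with $\|\Delta\|_F=1$. Given a block $X$, the variable $\langle AX,\Delta g\rangle$ is normal with standard deviation at least $|\langle w,X\rangle|/2$, for a unit vector $w$ depending only on $\Delta$. Given $\theta$, the variable $\langle w,X\rangle$ is normal with standard deviation at least $|\cos(\theta-\theta_w)|$, for some fixed $\theta_w$. Consequently

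$$\Pr(|\langle AX,\Delta g\rangle|\le s)\le Cs^{1/3}.$$

Apply this to a unit vector orthogonal to all the other rows of the same summand. It follows that $\Phi_{11}$ is almost surely invertible. Except with probability $C/p$, each row has distance at least $p^{-9}$ from the span of the others. The reciprocal distances are the column lengths of the inverse. Thus, with probability at least $1-C/p$,

$$\|\Phi_{11}^{-1}\|+\|\Phi_{12}\|\le p^C.\tag{12}$$

*The small block.* For every complex $a$, a standard normal $x$ and a uniform angle $\theta$ satisfy

$$\mathbb E\log|x-a|\ge\mathbb E\log|x|>-1,\qquad \mathbb E\log|e^{i\theta}-a|\ge0.$$

The quantity $2^d\det\Phi_{22}$ is a nonzero polynomial with coefficients in $\mathbb Z[i]$, in the normal coordinates $\xi$ and the variables $e^{\pm i\theta}$. Its total degree in the normal coordinates is $2d$. Factor it in one variable, apply the preceding inequalities, and repeat with its leading coefficient. The last coefficient has modulus at least one. Hence

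$$\mathbb E\log|\det\Phi_{22}|\ge-3d.\tag{13}$$

*The Schur complement.* Condition on the first group of outputs, and set $\Xi=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$. The matrix $\Phi_{21}$ is linear in the bulk vectors of the second group. Write their concatenation as $Rg_0$, with $R$ independent of the unit vector $g_0$. The chi variable $R$ has density at most $C$ and mean at most $p$. We have

$$\det\Xi=\det\Phi_{22}\prod_{k=1}^d(1-\lambda_kR),$$

where the complex numbers $\lambda_k$ do not depend on $R$. In particular, $\Xi$ is almost surely invertible.

For $0<s\le1/2$ and $\lambda\ne0$, the density bound and Markov's inequality give

$$\Pr(|1-\lambda R|\le s)\le C\min(s/|\lambda|,\ p|\lambda|)\le C\sqrt{ps}.$$

Thus $\mathbb E\log|1-\lambda R|\ge-C\log p$. With (13), this yields $\mathbb E\log|\det\Xi|\ge-Cd\log p$. On (12) we also have $\mathbb E\log^+\|\Xi\|\le C\log p$. Comparing singular values gives

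$$\log^+\|\Xi^{-1}\|\le d\log^+\|\Xi\|-\log|\det\Xi|.$$

Therefore, conditionally on any first group satisfying (12),

$$\mathbb E\log^+\|\Xi^{-1}\|\le Cm^2\log p.\tag{14}$$

*From constraints to outputs.* Given a desired derivative of $Y$, write it as $(Ov_i)_{i\le n}$. Solve

$$\Phi(\Omega)_{ij}=\langle AX_{ij},v_{ij}\rangle\quad\text{for all }i,j.$$

Each block of $v_i-\Omega z_i$ is then orthogonal to $AX_{ij}$, hence tangent to $\mathcal C$. The derivatives of (1) in its two normal coordinates and its angle form an orthogonal basis of that tangent space, with lengths $\sqrt2$, $\sqrt2$ and $|X_{ij}|$. The derivatives in $g_i$ supply the bulk coordinates. Thus $T$ is almost surely onto.

Except with probability $C/p$, (12) holds, all $|X_{ij}|\ge p^{-2}$, and all $|z_i|\le p$. On this event, block inversion shows that the right inverse just constructed has norm at most $p^C(1+\|\Xi^{-1}\|)$. Its squared norm bounds $\|(TT^T)^{-1}\|$. Markov's inequality and (14) prove the proposition. ∎
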